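# Fair Streaming PCA with Covariance Matching: A Quadratic Memory Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA seeks a $k$-dimensional projection of $d$-dimensional data that retains as much variance as possible while two sensitive groups share the same projected mean and covariance. Memory-efficient algorithms are known only for a surrogate, which deletes the leading directions of the covariance difference. We prove that the original problem is inherently different. Already for $k=O(\log^2 d)$ and accuracy $1/\mathrm{polylog}(d)$, every algorithm that makes $P$ passes over an arbitrarily ordered dataset with $M$ bits of memory has $PM\ge d^2/\mathrm{polylog}(d)$. The bound is unconditional, and storing the covariance matrices attains it. The proof combines a reduction from arbitrary systems of quadratic equations with a communication lower bound obtained by optimal transport. On the algorithmic side, we show that for fixed $k$ and accuracy, the original problem is PAFO-learnable from an i.i.d. stream with $O(dk)$ memory and $d\cdot\mathrm{polylog}(d)$ samples, without any eigengap.

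## 1 Introduction

A fair representation should not reveal the sensitive group of a data point. For PCA, the standard way to express this is to require equal group means and covariances after projection (Olfat and Aswani, 2019; Kleindessner et al., 2023). For Gaussian groups, this is the same as requiring equal projected distributions, the goal pursued by Lee et al. (2022).

These methods store the dataset or $d\times d$ matrices, whereas ordinary PCA runs in $O(dk)$ memory. Lee et al. (2023) introduced fair streaming PCA to remove this overhead, together with the notion of probably approximately fair and optimal (PAFO) learnability. They argued that the earlier algorithms do not adapt to streams, and they changed the problem. Their "Null It Out" formulation deletes the mean difference and the top eigenvectors of the second moment difference. Their fair noisy power method (FNPM) solves it under eigengap assumptions.

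The change can be costly. Take two balanced, centered groups with covariances $\mathrm{diag}(1,0,0)$ and $\mathrm{diag}(0,1,0)$. The direction $(1,1,0)/\sqrt2$ is exactly fair and is a top principal component. Deleting both unfair eigenvectors leaves no variance at all. So the basic question remains: *can covariance matching itself be done in small memory?*

Our contributions are as follows.

- We show that fair PCA with two groups and target dimension $2q+1$ expresses any system of $q$ quadratic equations (Section 3).
- We prove a nearly quadratic communication lower bound for finding a hidden path through a product of rotations (Section 4).
- We deduce our main result: **covariance matching requires passes $\times$ memory $\ge d^2/\mathrm{polylog}(d)$**, even when $k$ and $1/\varepsilon$ are polylogarithmic in $d$ (Section 5). To our knowledge, this is the first superlinear memory lower bound for fair PCA that holds for many passes.
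- We give a gap-free learner for covariance matching with $O(dk)$ memory. Its sample size is nearly linear in $d$ and exponential in $\mathrm{poly}(k/\varepsilon)$ (Section 6).

All proofs are in Appendix B.

## 2 Preliminaries

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathrm{St}(d,k)=\{V\in\mathbb R^{d\times k}:V^\top V=I\}$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $W_2$ is the quadratic Wasserstein distance. For a probability measure $\nu=\varphi\gamma$, put
$$\mathrm{KL}(\nu)=\int\log\varphi\,d\nu,\qquad \mathcal I(\nu)=\int|\nabla\log\varphi|^2\,d\nu .$$

**Setup.** A data point is a pair $(a,x)\in\{0,1\}\times\mathbb R^d$ with $\mathbb Ex=0$. Let $p=\mathbb P(a=1)$, $\Sigma=\mathbb E\,xx^\top$, and
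$$f=\mathbb E[x\mid a=1]-\mathbb E[x\mid a=0],\qquad S=\mathbb E[xx^\top\mid a=1]-\mathbb E[xx^\top\mid a=0].$$
We normalize so that $\|\mathbb E[xx^\top\mid a]\|\le1$. A finite dataset is identified with its empirical distribution.

**Fair PCA.** The unfairness of $V$ is $\Delta(V)=\max\{|V^\top f|,\|V^\top SV\|\}$. It vanishes exactly when the projected means and covariances match. For a tolerance $\tau\ge0$, let
$$\mathrm{OPT}=\max\{\mathrm{tr}(V^\top\Sigma V):V\in\mathrm{St}(d,k),\ \Delta(V)\le\tau\}.\tag{1}$$

**Definition 1.** A matrix $V\in\mathrm{St}(d,k)$ is an *$\varepsilon$-solution* if $\Delta(V)\le\tau+\varepsilon$ and $\mathrm{tr}(V^\top\Sigma V)\ge\mathrm{OPT}-\varepsilon$.

This is the PAFO criterion applied to (1). Nothing is required when (1) is infeasible. Our lower bounds use $\tau=0$.

**Streaming.** In the *i.i.d. model*, the learner sees independent samples once. In the *multi-pass model*, it reads a dataset $P$ times in a given order, keeps $M$ bits between data points, and computes its output from its final state. Computation and random bits are free, and updates may be arbitrary measurable maps. FNPM with full-batch blocks is a multi-pass algorithm.

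## 3 Covariance Matching Expresses Quadratic Systems

Problem (1) involves only two matrices. Nevertheless, they can encode any number of quadratic forms.

**Lemma 1.** *Let $Q_1,\dots,Q_q$ be symmetric $m\times m$ matrices of norm at most $1$, and let $c_1,\dots,c_q\in[-1,1]$. Let $\zeta\in(0,1)$, $k\ge2q+1$, $d\ge5km$ and $\eta=\zeta^4/k^C$. There are symmetric $d\times d$ matrices $\Sigma^\circ,S^\circ$, and a number $\alpha$ not depending on the $Q_i$, such that:*

1. *If a unit vector $z$ has $z^\top Q_iz=c_i$ for all $i$, then some $V\in\mathrm{St}(d,k)$ has $V^\top S^\circ V=0$ and $\mathrm{tr}(V^\top\Sigma^\circ V)=\alpha$.*
2. *If some $V\in\mathrm{St}(d,k)$ has $\|V^\top S^\circ V\|\le\eta^2$ and $\mathrm{tr}(V^\top\Sigma^\circ V)\ge\alpha-\eta^2$, then a unit vector $z$ has $|z^\top Q_iz-c_i|\le\zeta$ for all $i$.*
3. *Each of $\Sigma^\circ,S^\circ$ is a sum of $q+1$ symmetric matrices of norm at most $k^C$. Each summand depends on at most one $Q_i$.*

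The construction forces the columns of $V$ to contain eigenvectors of a non-symmetric matrix. Their eigenspaces need not be orthogonal, and the fairness constraint prescribes all their inner products.

## 4 Communication Viewpoint: The Hidden Path Problem

Let $n=2^\ell$ and identify $\mathbb R^n$ with $(\mathbb R^2)^{\otimes\ell}$. Let $X_i$ and $Z_i$ act on the $i$-th factor as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathrm{diag}(1,-1)$. For $b\in\{0,1\}^{2\ell}$, put $R_b=\prod_{i\le\ell}X_i^{b_{2i-1}}Z_i^{b_{2i}}$. These are the real Pauli matrices. Checking one factor at a time gives, for uniform $b$,
$$\mathbb E_b\,R_buu^\top R_b^\top=\frac{|u|^2}{n}I.\tag{2}$$

**Definition 2.** In the *hidden path problem*, $2L$ players hold one matrix each from $G_1,\dots,G_L,G'_1,\dots,G'_L\in\mathrm{SO}(n)$. They communicate on a shared blackboard. For a word $w=(b_1,\dots,b_L)$, let
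$$U_w=G_LR_{b_L}\cdots G_1R_{b_1},$$
and define $U'_w$ likewise. The *value* of the input is $\max_{w,w'}\langle U_we_1,U'_{w'}e_1\rangle$. The players must accept if the value is at least $0.9$ and reject if it is at most $1/2$.

One pair of words can be checked with $\tilde O(Ln)$ bits. To show that the search is much harder, we first observe that a nearly Gaussian measure is cheap to rotate.

**Lemma 2.** *Let $\nu=\varphi\gamma$ have finite second moment, with $\varphi$ smooth and positive. For every skew-symmetric $\Omega$, the image $e^\Omega\nu$ of $\nu$ under $e^\Omega$ satisfies*
$$W_2(\nu,e^\Omega\nu)^2\le\int|\Omega\nabla\log\varphi|^2\,d\nu .$$

Consequently, a rotation about which far fewer than $n^2$ bits are known moves such a measure closer to $\gamma$.

**Lemma 3.** *Let $n\ge4$. Let $v\sim\nu$, with $\nu$ as in Lemma 2, and suppose that $|v|$ has the same law as under $\gamma$. Let $G$ be independent of $v$ and uniform on a subset of $\mathrm{SO}(n)$ of Haar measure at least $e^{-h}$. Then*
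$$\mathbb E_b\,W_2\big(\mathrm{law}(GR_bv),\gamma\big)^2\le\frac{16h}{n^2}\,\mathcal I(\nu).$$

Iterating this contraction along the path gives the following bound.

**Theorem 1.** *Let $n\ge C$ and $1\le L\le n^{1/4}$. Every randomized protocol that solves the hidden path problem with probability $2/3$ communicates at least $n^{2-1/L}/(CL^2)$ bits, whatever the number of rounds.*

The problem is also a small quadratic system.

**Lemma 4.** *A hidden path input defines $q=O(L\log n)$ equations $z^\top Q_iz=c_i$ in a unit vector $z$ of dimension at most $qn$. Here $\|Q_i\|\le1$, each $Q_i$ depends on at most one player's input, and the $c_i\in[-1,1]$ are fixed. If the value is at least $0.9$, the system has a solution. If the value is at most $1/2$, every unit vector violates some equation by more than $1/(Cq^3)$.*

## 5 Covariance Matching Needs Quadratic Memory

**Theorem 2 (Main).** *Let $d\ge C$, $L\ge1$ and $k$ be integers with $CL\log d\le k\le d^{1/C}$. Suppose that a randomized $P$-pass algorithm with $M$ bits of memory returns a $k^{-C}$-solution of (1), with probability $2/3$, on every feasible dataset. Then*
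$$PM\ \ge\ d^{\,2-1/L}\big/k^{C}.$$
*This holds even for datasets of $8Ld$ points of norm at most $\sqrt d$, with two balanced and centered groups.*

Two choices of $L$ are of interest.

- With $L=\lceil\log d\rceil$ and $k=\Theta(\log^2d)$, we obtain $PM\ge d^2/\mathrm{polylog}(d)$. This is tight up to logarithms, since one pass suffices to store both second moment matrices.
- With $L=2$ and $k=\Theta(\log d)$, we obtain $PM\ge d^{3/2-o(1)}$. Hence, for some absolute $c>0$, no algorithm achieves $PM\le d\cdot\exp((k/\varepsilon)^c)\cdot\mathrm{polylog}(d)$ in general.

For comparison, ordinary PCA needs only $O(dk)$ words and $\mathrm{poly}(k/\varepsilon)\log d$ passes (Musco and Musco, 2015). The same holds for PCA with mean matching. FNPM has a similar cost, up to its gap factors and the number of deleted directions. The barrier therefore comes from the covariance constraint.

The theorem also limits the method by which FNPM treats i.i.d. streams.

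**Corollary 1.** *Fix $K\ge1$. Consider an algorithm that knows $p$ and $f$ and otherwise only queries products $\Sigma v$ and $Sv$ for unit vectors $v$. Suppose that it finds an $\varepsilon$-solution with probability $2/3$ whenever the answers are accurate to $d^{-K}$. For suitable $k,1/\varepsilon\le\mathrm{polylog}(d)$, it needs $d/\mathrm{polylog}(d)$ queries.*

In particular, a noisy power method that spends $\Omega(d)$ fresh samples on each group of $O(k)$ products needs $d^2/\mathrm{polylog}(d)$ samples.

## 6 Algorithmic Viewpoint: PAFO-Learnability of Covariance Matching

We now show that the barrier disappears when $k$ and $\varepsilon$ are fixed. The tool is a search procedure for general quadratic systems.

Let $Q_1,\dots,Q_q$ be symmetric $n\times n$ matrices, where now $n\ge3$ is arbitrary. Put $\Phi(z)=(z^\top Q_iz)_{i\le q}$, and put $A_e=\sum_ie_iQ_i$ for unit $e\in\mathbb R^q$. An *oracle call* multiplies a given vector by a fresh random matrix $\hat A_e$ with
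$$\mathbb E\hat A_e=A_e,\qquad\mathbb E\langle u,\hat A_ev\rangle^2\le|u|^2|v|^2\quad\text{for all }u,v.\tag{3}$$
In particular $\|A_e\|\le1$. For $\zeta\in(0,1/2)$, set
$$r=\lceil q/\zeta^2\rceil,\quad\omega=\frac{\zeta^2}{6r^2},\quad H=\Big\lceil\frac4{\zeta^2}\log\frac{2n}{\zeta}\Big\rceil,\quad J=\Big\lceil\frac{600}{\omega}\Big\rceil+(q+1)r.$$
Let $\mathcal E$ be a $\zeta$-net of the unit sphere of $\mathbb R^q$, formed by normalizing the nonzero integer vectors with entries $O(q/\zeta)$. Let $\mathcal T=[-1,1]\cap H^{-1/2}\mathbb Z$. Each occurrence of $\bar A$ or $\bar A'$ below is a fresh average of $b=\lceil nH(q/\zeta)^C\rceil$ calls to $\hat A_e$.

> **Algorithm 1: RandomSearch**
>
> 1. Set $z\gets0$. Draw $J'$ uniformly from $\{0,\dots,J\}$.
> 2. Make $J'$ moves, each as follows.
>    - Draw $e\in\mathcal E$, $t\in\mathcal T$ and $c\in[-20,20]$ uniformly.
>    - With probability $1/2$, set $w\gets\bar Az$.
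>    - Otherwise run the *filter*: draw $w\sim\gamma$ and repeat $w\gets w-\frac18(\bar A-t)(\bar A'-t)w$ for $H$ steps.
>    - If $w\neq0$, set $z\gets z+c\,w/|w|$.
> 3. Return $z$.

The algorithm stores $O(1)$ vectors. The filter produces a random vector near the eigenvalue $t$ of $A_e$. Either such a vector correlates with the missing part of the solution, or it is spread over so many directions that it can substitute for that part.

**Lemma 5.** *For every fixed $z_\star$ with $|z_\star|\le1$, the output satisfies $|\Phi(z)-\Phi(z_\star)|\le C\zeta$ with probability at least $(\log n)^{-\mathrm{poly}(q/\zeta)}$.*

**Theorem 3.** *Let $d\ge3$ and $\tau\ge0$. Assume that $p\in[p_{\min},1-p_{\min}]$ and that $\mathbb E[\langle v,x\rangle^4\mid a]\le1$ for all unit $v$. Put $F=(\log d)^{\mathrm{poly}(k/(\varepsilon p_{\min}))}$. There is a learner that stores $O(dk)$ real words, besides loop counters, and returns an $\varepsilon$-solution of (1) with probability $1-\delta$ from $dF/\delta^2$ i.i.d. samples.*

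*On a finite dataset, it succeeds with probability $2/3$ in $F$ passes, without the fourth moment assumption.*

## 7 Other Related Works

**Fair PCA.** A separate line of work balances reconstruction losses across groups (Samadi et al., 2018). Our results concern the fair representation formulation. Within it, the closest work is Lee et al. (2023), whose guarantee compares against the "Null It Out" optimum rather than against (1).

**Streaming PCA.** Small-memory algorithms include those of Mitliagkas et al. (2013) and Hardt and Price (2014); see Gu et al. (2026) for recent gap-free rates. With one pass in arbitrary order, even ordinary PCA can need quadratic space (Price and Xun, 2024). There, a few more passes remove the obstacle. In Theorem 2, they do not.

**Memory lower bounds.** Quadratic bounds are known for parity learning (Raz, 2016) and for one-pass linear prediction (Dagan et al., 2019). Dudeja and Hsu (2024) and the preprint arXiv:2612.42591 give tradeoffs for signals hidden in higher moments. Our problem depends only on the first two moments, and it suffices to know these to inverse polylogarithmic accuracy in operator norm.

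**Techniques.** Theorem 1 uses the corruption method, as in Razborov (1992). Mixing on spheres and rotation groups has been applied to communication by Klartag and Regev (2011) and Ellis et al. (2024), through harmonic analysis. The divergence-free field in Lemma 2 is familiar from non-reversible diffusions (Hwang et al., 1993). Lemma 5 uses an energy argument in the spirit of Frieze and Kannan (1999), and a second moment analysis related to Jain et al. (2016). Barvinok (1993) showed that a fixed number of homogeneous quadratic equations is tractable when memory is unrestricted.

## 8 Conclusion

Covariance matching is learnable in linear memory for fixed target dimension and accuracy. Once these parameters are polylogarithmic in $d$, no multi-pass algorithm substantially improves on storing the covariance matrices, as measured by passes times memory. An algorithm with the resources of ordinary PCA must therefore relax the problem or restrict the data.

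## Appendix

## A Limitations and Future Directions

**Order of the stream.** Theorem 2 covers all algorithms, but it chooses the order of the data. For i.i.d. streams, our lower bound covers only the algorithms of Corollary 1. Extending it to all i.i.d. learners is open.

**Exponents.** We have not optimized the powers of $k$ and $1/\varepsilon$. Algorithm 1 establishes learnability and is not intended for practical use.

## B Proofs

### B.1 Tools from Optimal Transport

We use three published facts.

**Fact 1** (Benamou–Brenier inequality; Ambrosio et al., 2008, Theorem 8.3.1). Let $(\nu_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures with finite second moments. If $\partial_s\nu_s+\mathrm{div}(u_s\nu_s)=0$, then $W_2(\nu_0,\nu_1)\le\int_0^1\|u_s\|_{L^2(\nu_s)}\,ds$.

**Fact 2** (Bakry–Émery criterion and Otto and Villani, 2000). With the Riemannian metric given by the Frobenius inner product, $\mathrm{SO}(n)$ has Ricci curvature $(n-2)/4$. Hence every probability measure $\mu$ on it satisfies $W_2(\mu,\mathrm{Haar})^2\le\frac8{n-2}\mathrm{KL}(\mu\,\|\,\mathrm{Haar})$.

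**Fact 3** (Bakry et al., 2014, Chapter 5). Let $N_t\nu$ be the law of $e^{-t}v+\sqrt{1-e^{-2t}}\,g$, where $v\sim\nu$ has finite second moment and $g\sim\gamma$ is independent. For $t>0$, we have $\frac{d}{dt}\mathrm{KL}(N_t\nu)=-\mathcal I(N_t\nu)$, and $\mathcal I(N_t\nu)$ is nonincreasing.

Take an optimal coupling of $\nu$ and $\gamma$. Joint convexity of relative entropy gives $\mathrm{KL}(N_t\nu)\le W_2(\nu,\gamma)^2/(2(e^{2t}-1))$. Fact 3 gives $\mathcal I(N_t\nu)\le(2/t)\,\mathrm{KL}(N_{t/2}\nu)$. Therefore
$$\mathrm{KL}(N_t\nu)\le\frac{W_2(\nu,\gamma)^2}{4t},\qquad\mathcal I(N_t\nu)\le\frac{W_2(\nu,\gamma)^2}{t^2}.\tag{4}$$

### B.2 Proof of Lemma 1: Encoding Quadratic Equations

In this proof, $O(\cdot)$ hides factors polynomial in $k$.

**Construction.** Consider the graph on $\{1,\dots,k\}$ formed by the triangles $\{2i-1,2i,k\}$ for $i\le q$. Give each edge $e=\{s,t\}$ a target $c_e$ and two isometries $B_{e,s},B_{e,t}:\mathbb R^m\to\mathbb R^{2m}$.

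- If $e$ contains $k$, both maps are $z\mapsto(z,0)$, and $c_e=1$.
- If $e=\{2i-1,2i\}$, the maps are $z\mapsto(z,0)$ and $z\mapsto(Q_iz,(I-Q_i^2)^{1/2}z)$, and $c_e=c_i$.

Define $E:(\mathbb R^m)^k\to\mathbb R^{d-k}$ by
$$E(z_1,\dots,z_k)=\big(z_1,\dots,z_k;\ (B_{e,s}z_s+B_{e,t}z_t)_{e=\{s,t\}};\ 0\big).$$
There is room for this, since $km+6qm\le d-k$. Let $E_t$ be the restriction of $E$ to the $t$-th block. Then
$$\langle E_sz_s,E_tz_t\rangle=\begin{cases}(1+\deg s)|z_s|^2&s=t,\\ \langle B_{e,s}z_s,B_{e,t}z_t\rangle&e=\{s,t\}\text{ is an edge},\\0&\text{otherwise.}\end{cases}\tag{5}$$
Let $\Gamma$ be the $k\times k$ matrix whose entries in these three cases are $1+\deg s$, $c_e$ and $0$. Diagonal dominance gives $I\preceq\Gamma\preceq2kI$.

Let $\Lambda=\mathrm{diag}(1,\dots,k)$, and let $\Pi:\mathbb R^{d-k}\to(\mathbb R^m)^k$ keep the first $km$ coordinates. Put $A=E(\Lambda\otimes I_m)\Pi$. Since $\Pi E=I$, we have $AE_t=tE_t$. On $\mathbb R^k\oplus\mathbb R^{d-k}$, define
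$$\Sigma^\circ=\begin{pmatrix}\Lambda^2&0\\0&-A^\top A\end{pmatrix},\qquad S^\circ=\begin{pmatrix}-\eta\Theta&0\\0&A+A^\top\end{pmatrix},$$
where
$$\Theta=(I-\eta\Gamma)^{-1/2}(\Gamma\Lambda+\Lambda\Gamma)(I-\eta\Gamma)^{-1/2}.$$
Finally, set $\alpha=\mathrm{tr}\,\Lambda^2-2\eta\,\mathrm{tr}(\Gamma\Lambda^2)$.

**Part 3.** Each row block of $A$ depends on at most one $Q_i$ and has norm $O(1)$. Both $A^\top A$ and $A+A^\top$ are sums of one term per row block. Group these terms by $i$, and collect everything else in one further summand.

**Part 1.** Put $Y=[E_1z\mid\dots\mid E_kz]$. Then $AY=Y\Lambda$, and $Y^\top Y=\Gamma$ by (5). Hence
$$V=\begin{pmatrix}(I-\eta\Gamma)^{1/2}\\ \sqrt\eta\,Y\end{pmatrix}$$
has orthonormal columns. Since $Y^\top(A+A^\top)Y=\Gamma\Lambda+\Lambda\Gamma$, we get $V^\top S^\circ V=0$. Its objective is $\mathrm{tr}(\Lambda^2(I-\eta\Gamma))-\eta\,\mathrm{tr}(\Lambda\Gamma\Lambda)=\alpha$.

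**Part 2.** The hypotheses are unchanged when $V$ is multiplied on the right by an orthogonal matrix. By polar decomposition, we may assume that its top block $W$ is positive semidefinite. Write its bottom block as $\sqrt\eta\,Y$, so that $W=(I-\eta Y^\top Y)^{1/2}$. The bound on the objective becomes
$$\|Y\Lambda\|_F^2+\|AY\|_F^2\le2\,\mathrm{tr}(\Gamma\Lambda^2)+\eta.\tag{6}$$
Thus $\|Y\|=O(1)$ and $W=I+O(\eta)$. The fairness bound gives
$$Y^\top(A+A^\top)Y=W\Theta W+O(\eta)=\Gamma\Lambda+\Lambda\Gamma+O(\eta).\tag{7}$$
By (6) and (7),
$$\|AY-Y\Lambda\|_F^2=\|AY\|_F^2+\|Y\Lambda\|_F^2-\mathrm{tr}\big(\Lambda Y^\top(A+A^\top)Y\big)=O(\eta).$$
Substitute $AY=Y\Lambda+O(\sqrt\eta)$ into (7). Entry $(s,t)$ gives $(s+t)(Y^\top Y-\Gamma)_{st}=O(\sqrt\eta)$, so $Y^\top Y=\Gamma+O(\sqrt\eta)$.

Let $y_t$ be column $t$ of $Y$, and let $z_t$ be block $t$ of $\Pi y_t$. Apply $\Pi$ to $Ay_t-ty_t=O(\sqrt\eta)$. Since the diagonal entries of $\Lambda$ are distinct integers, all other blocks of $\Pi y_t$ are $O(\sqrt\eta)$. Hence
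$$y_t=Ay_t/t+O(\sqrt\eta)=E_tz_t+O(\sqrt\eta).$$
Now (5) shows that, up to errors $O(\sqrt\eta)$,
$$|z_t|^2=1,\qquad\langle z_t,z_k\rangle=1\ \ (t\le2q),\qquad z_{2i-1}^\top Q_iz_{2i}=c_i.$$
So $|z_t-z_k|=O(\eta^{1/4})$ for $t\le2q$. The vector $z_k/|z_k|$ solves every equation to accuracy $O(\eta^{1/4})$, which is at most $\zeta$ when $C$ is large. ∎

### B.3 Proofs of Lemmas 2 and 3: Contraction in One Layer

**Lemma 2.** Let $\nu_s=e^{s\Omega}\nu$. It has density $\varphi_s=\varphi\circ e^{-s\Omega}$ with respect to $\gamma$. Its Lebesgue density $\psi_s$ satisfies
$$\partial_s\psi_s+\mathrm{div}(\psi_s\,\Omega x)=0 .$$
We have $x=\nabla\log\varphi_s-\nabla\log\psi_s$. Since $\Omega$ is skew-symmetric and Hessians are symmetric,
$$\mathrm{div}(\psi_s\,\Omega\nabla\log\psi_s)=\mathrm{div}(\Omega\nabla\psi_s)=0 .$$
So the same curve solves the continuity equation with velocity $u_s=\Omega\nabla\log\varphi_s$. The norm $\|u_s\|_{L^2(\nu_s)}$ does not depend on $s$, because $\Omega$ commutes with $e^{s\Omega}$. Apply Fact 1. ∎

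**Lemma 3.** Geodesics of $\mathrm{SO}(n)$ are translates of one-parameter subgroups. By Fact 2, we can therefore write $G=G_0e^\Omega$, where $G_0$ is Haar distributed, $\Omega$ is skew-symmetric, and
$$\mathbb E\|\Omega\|_F^2\le\frac{8h}{n-2}\le\frac{16h}n.$$
Take $(G_0,\Omega)$ independent of $v$. The assumption on $|v|$ gives $G_0R_bv\sim\gamma$ for every $b$. By joint convexity of $W_2^2$ and Lemma 2 applied to $R_b\nu$,
$$W_2\big(\mathrm{law}(GR_bv),\gamma\big)^2\le\mathbb E\,W_2(e^\Omega R_b\nu,R_b\nu)^2\le\mathbb E\int|\Omega R_b\nabla\log\varphi|^2\,d\nu .$$
By (2), the average of the right side over $b$ is $\mathbb E\|\Omega\|_F^2\cdot\mathcal I(\nu)/n$. ∎

### B.4 Proof of Theorem 1: The Communication Bound

**The null distribution.** Under $\mu_0$, all matrices are independent and Haar distributed. Each inner product in Definition 2 then exceeds $1/2$ with probability at most $e^{-n/8}$. There are $n^{4L}$ of them. So the value is at most $1/2$ with probability $1-o(1)$.

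**The planted distribution.** Put $t=1/(100(L+1))$ and $\sigma=\sqrt{1-e^{-2t}}$. Draw independently a uniform word $w$, Haar matrices $G=(G_1,\dots,G_L)$, and $g_0,\dots,g_{L+1}\sim\gamma$. Define
$$v_0=|g_0|e_1,\qquad v_j=G_jR_{b_j}(e^{-t}v_{j-1}+\sigma g_j),\qquad v=e^{-t}v_L+\sigma g_{L+1}.$$
The law of the norm after a noise step depends only on the law of the norm before it. Hence, for every fixed $(w,G)$, each of these vectors has the norm distribution of $\gamma$. Since $G_L$ is Haar distributed, $v\sim\gamma$ for every $w$.

Let $(w',G',v')$ be a second copy of this experiment. Couple the copies so that $v'=v$ and they are conditionally independent given $v$. Let $\mu_1$ be the law of $(G,G')$.

Unrolling the recursion gives
$$v=e^{-0.01}|g_0|\,U_we_1+\sqrt{1-e^{-0.02}}\;g,$$
where $g\sim\gamma$ is independent of $(w,G,g_0)$. So $|v/\sqrt n-U_we_1|^2$ converges in probability to $2(1-e^{-0.01})<0.02$. The same holds for $U'_{w'}e_1$. By the triangle inequality, the value under $\mu_1$ is at least $0.9$ with probability $1-o(1)$.

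**Large rectangles.** Put $h=10^{-6}t^2n^{2-1/L}/16$. Let $\mathcal A=\prod_j\mathcal A_j$ and $\mathcal A'=\prod_j\mathcal A'_j$ be product sets with $\mu_0(\mathcal A\times\mathcal A')\ge e^{-h}$. We claim that
$$\mu_1(\mathcal A\times\mathcal A')\ge0.98\,\mu_0(\mathcal A\times\mathcal A').\tag{8}$$

Condition the first experiment on $G\in\mathcal A$. The $G_j$ remain independent, and each is uniform on a set of measure at least $e^{-h}$. Put
$$D_j=\mathbb E_w\,W_2\big(\mathrm{law}(v_j\mid w,\,G\in\mathcal A),\gamma\big)^2 .$$
Coupling $v_0$ with $g_0$ shows that $D_0\le2n$.

Fix $b_1,\dots,b_{j-1}$, and apply Lemma 3 to the conditional law of $e^{-t}v_{j-1}+\sigma g_j$. This law has a smooth positive density and the required norm distribution, and the vector is independent of $G_j$. Bound its Fisher information by (4), and average over $b_1,\dots,b_{j-1}$. This gives
$$D_j\le\frac{16h}{n^2t^2}D_{j-1}=10^{-6}n^{-1/L}D_{j-1}.$$
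Hence $D_L\le2\cdot10^{-6L}$.

Let $\varphi_w$ be the density, with respect to $\gamma$, of $v$ given $w$ and $G\in\mathcal A$. By (4), $\mathbb E_w\mathrm{KL}(\varphi_w\gamma)\le D_L/(4t)\le10^{-4}$. Pinsker's inequality gives
$$\mathbb E_w\int(1-\varphi_w)_+\,d\gamma\le0.01 .$$
The same holds for the densities $\varphi'_{w'}$ of the second experiment.

By Bayes' rule, $\mathbb P(G\in\mathcal A\mid v,w)=\mathbb P(G\in\mathcal A)\,\varphi_w(v)$. Conditional independence given $v$ then yields
$$\frac{\mu_1(\mathcal A\times\mathcal A')}{\mu_0(\mathcal A\times\mathcal A')}=\mathbb E_{w,w'}\int\varphi_w\varphi'_{w'}\,d\gamma .$$
For $x,y\ge0$ we have $xy\ge1-(1-x)_+-(1-y)_+$. This proves (8).

**Conclusion.** Fix the random bits of a protocol that communicates at most $c$ bits, where $100\cdot2^c\le e^h$. Its transcripts partition the inputs into at most $2^c$ product sets. Those of $\mu_0$-measure below $e^{-h}$ have total $\mu_0$-measure at most $0.01$. The others satisfy (8). So the laws of the transcript under $\mu_0$ and $\mu_1$ are within $0.03$ in total variation.

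This remains true after averaging over the random bits. A correct protocol, however, has acceptance probabilities under $\mu_1$ and $\mu_0$ that differ by at least $1/3-o(1)$. Hence it needs $c=\Omega(h)=\Omega(n^{2-1/L}/L^2)$. ∎

### B.5 Proof of Lemma 4: Hidden Paths as Quadratic Equations

Put $T=2L(2\ell+1)$. The matrices $U_{w'}'^{\top}U_w$ are exactly the products
$$O_\beta=O_{T,\beta_T}\cdots O_{1,\beta_1},\qquad\beta\in\{0,1\}^T,$$
where each pair $(O_{t,0},O_{t,1})$ is one of $(I,X_i)$, $(I,Z_i)$, $(G_j,G_j)$ or $(G_j'^\top,G_j'^\top)$. The value is $\max_\beta\langle e_1,O_\beta e_1\rangle$.

The unknown $z$ consists of vectors $v_0,\dots,v_T\in\mathbb R^n$ and scalars $s,r,r',y_{t,0},y_{t,1}$. We constrain it to the sphere $|z|^2=10T$ and impose the $q=3T+3$ equations
$$s^2=1,\qquad|v_0-se_1|^2=0,\qquad|v_T-se_1|^2+r^2=\tfrac14,$$
$$|v_t-O_{t,i}v_{t-1}|^2-y_{t,i}^2=0\ \ (i=0,1),\qquad y_{t,0}y_{t,1}=0\qquad(1\le t\le T).$$
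Every form has norm at most $2$. Dividing $z$ by $\sqrt{10T}$ and the forms by $2$ gives the stated normalization, and divides all errors by $20T$.

Suppose that $\langle e_1,O_\beta e_1\rangle\ge0.9$. Set $s=1$, $v_0=e_1$ and $v_t=O_{t,\beta_t}v_{t-1}$. Then $|v_T-e_1|^2\le0.2$, so the equations can be solved for $r$ and the $y_{t,i}$. The squared norm used so far is at most $5T+3$, and $r'$ supplies the rest.

Conversely, suppose that all equations hold to accuracy $\xi=1/(1000T^2)$. For each $t$, choose $\beta_t$ with $y_{t,\beta_t}^2\le\xi$. Then $|v_t-O_{t,\beta_t}v_{t-1}|\le\sqrt{2\xi}$, and so
$$|s|\,|O_\beta e_1-e_1|\le(T+1)\sqrt{2\xi}+\sqrt{1/4+\xi}<0.6 .$$
Since $s^2\ge1-\xi$, we get $|O_\beta e_1-e_1|<1$. Thus the value exceeds $1/2$. ∎

### B.6 Proofs of Theorem 2 and Corollary 1

**The dataset.** Choose a power of two $n$ with $d/(10k^2)<n\le d/(5k^2)$. The assumptions give $L\le n^{1/4}$ and $k\ge2q+1$, where $q$ is as in Lemma 4. Apply Lemmas 4 and 1 to a hidden path input, with $\zeta=k^{-O(1)}$ below the gap of Lemma 4. Then $\eta=k^{-O(1)}$.

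By Part 3 of Lemma 1, $\Sigma^\circ=\sum_{j=1}^{2L}\Sigma_j^\circ$ and $S^\circ=\sum_{j=1}^{2L}S_j^\circ$, where player $j$ knows $\Sigma_j^\circ$ and $S_j^\circ$. Fix $\kappa=k^{O(1)}$ such that $\|\Sigma_j^\circ\|+\|S_j^\circ\|\le\kappa/(4L)$ for all inputs. For $a\in\{0,1\}$, put
$$K_{j,a}=\frac I{4L}+\frac{\Sigma_j^\circ+(a-\frac12)S_j^\circ}{\kappa},\qquad\text{so that }0\preceq K_{j,a}\preceq\frac I{2L}.$$
Player $j$ contributes to group $a$ the $2d$ points $\pm\sqrt{2Ld}\,K_{j,a}^{1/2}e_i$, for $i\le d$. The stream lists the points player by player.

There are $8Ld$ points, each of norm at most $\sqrt d$. The groups are balanced and centered, and group $a$ has second moment $\sum_jK_{j,a}\preceq I$. Thus
$$f=0,\qquad\Sigma=I/2+\Sigma^\circ/\kappa,\qquad S=S^\circ/\kappa .$$

**The protocol.** Put $\varepsilon=\eta^2/(3\kappa)$. For $C$ large, the algorithm returns an $\varepsilon$-solution. The players simulate it by posting its state after each player's points. This costs $2LPM$ bits, and afterwards everyone knows the output $V$. They reject if $V\notin\mathrm{St}(d,k)$.

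Using $O(Lk^2\log k)$ more bits, they compute $\|V^\top SV\|$ and $\mathrm{tr}(V^\top\Sigma V)$ to accuracy $\varepsilon$ from their shares. They accept if the first estimate is at most $2\varepsilon$ and the second is at least $k/2+\alpha/\kappa-2\varepsilon$.

If the value is at least $0.9$, then Lemma 4 and Part 1 of Lemma 1 give $\mathrm{OPT}\ge k/2+\alpha/\kappa$. The players accept with probability at least $2/3$. Conversely, acceptance implies the hypotheses of Part 2 of Lemma 1, so by Lemma 4 the value exceeds $1/2$. Theorem 1 now gives
$$2LPM+O(Lk^2\log k)=\Omega(n^{2-1/L}/L^2).$$
Since $n>d/(10k^2)$ and $L\le k\le d^{1/C}$, Theorem 2 follows. ∎

**Corollary 1.** Take $L=\lceil\log d\rceil$ and $k=\Theta(\log^2d)$, and let one player run the algorithm. To answer a query, this player posts a rounding of $v$. Every player then posts a rounding of its share of the product. This costs $O(KLd\log d)$ bits per query.

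The final test additionally needs a rounding of $V$, which costs $O(dk\log d)$ bits. By Theorem 1, the total is at least $d^2/\mathrm{polylog}(d)$. ∎

### B.7 Proof of Lemma 5: Analysis of RandomSearch

**The filter.** Fix $(e,t)$. Put $B=I-(A_e-t)^2/8$, so that $I/2\preceq B\preceq I$. Let $Z_j=\mathrm{tr}\,B^{2j}$ and $\rho_{e,t}=B^{2H}/Z_H$.

Let $\hat B_j$ be the random matrix applied at step $j$, and let $w_j$ be the iterate. With $\Xi=\bar A-A_e$ and $\Xi'=\bar A'-A_e$,
$$8(B-\hat B_j)=\Xi(A_e-t)+(A_e-t)\Xi'+\Xi\Xi' .$$
The three terms are centered and uncorrelated. By (3), for unit $u,v$,
$$\mathbb E\langle u,(\hat B_j-B)v\rangle^2\le\frac1{64}\Big(\frac8b+\frac n{b^2}\Big)\le\frac1b .$$
The error $w_s-B^sw_0=\sum_{j\le s}B^{s-j}(\hat B_j-B)w_{j-1}$ is a sum of martingale differences. Hence
$$\mathbb E|w_s-B^sw_0|^2\le\frac1b\sum_{j\le s}Z_{s-j}\,\mathbb E|w_{j-1}|^2 .$$
Chebyshev's sum inequality gives $Z_{s-j}Z_{j-1}\le nZ_{s-1}\le4nZ_s$. By induction on $s$, the mean squared error is at most $8nHZ_s/b$, and $\mathbb E|w_s|^2\le2Z_s$. Therefore
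$$w_H/\sqrt{Z_H}=w^\circ+\mathrm{err},\qquad w^\circ\sim\mathcal N(0,\rho_{e,t}),\qquad\mathbb E|\mathrm{err}|^2\le8(\zeta/q)^C.\tag{9}$$

We record three properties of the weights that $B^{2H}$ gives to the eigenvalues of $A_e$.

- An eigenvalue within $H^{-1/2}$ of $t$ has weight at least $1/2$. Note that $H^{-1/2}\le\zeta$.
- An eigenvalue $\lambda$ has weight at most $e^{-H(\lambda-t)^2/4}$.
- The eigenvalues at distance at least $\zeta$ from $t$ have total weight at most $\zeta/2$.

**Progress.** Run all $J$ moves. It suffices to show that some iterate is good, since that iterate is returned with probability $1/(J+1)$. Put $y=z_\star-z$ and suppose that $|y|\le1$, as is true initially. Consider two cases:

- (a) $|\langle A_ez,y\rangle|\ge\zeta$ for some $e\in\mathcal E$;
- (b) $y^\top\rho_{e,t}\,y\ge\omega$ for some $(e,t)\in\mathcal E\times\mathcal T$.

In either case, suppose that the next move draws these parameters and the corresponding branch. Then $|\langle w/|w|,y\rangle|\ge\sqrt\omega/20$ with probability at least $1/4$. In case (a), this follows from $|A_ez|\le2$ and $\mathbb E|\bar Az-A_ez|^2\le4n/b$. In case (b), it follows from (9), together with
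$$\mathbb P\big(|\langle w^\circ,y\rangle|\ge\sqrt\omega/2\big)\ge0.6,\qquad\mathbb P(|w^\circ|\le4)\ge15/16 .$$

If $c$ also falls within $\sqrt\omega/40$ of $\langle w/|w|,y\rangle$, then $|y|^2$ drops by at least $\omega/600$. After at most $600/\omega$ consecutive moves of this kind, neither (a) nor (b) holds.

**A diffuse substitute.** Assume now that neither case holds. The failure of (a) gives
$$|\Phi(z_\star)-\Phi(z)-\Phi(y)|\le4\zeta.\tag{10}$$
If $|y|^2\le\zeta$, we are done. Otherwise fix $e\in\mathcal E$ and put $\theta=y^\top A_ey/|y|^2$.

We claim that $A_e$ has at least $r$ eigenvalues that are at least $\theta-3\zeta$, counted with multiplicity. Since $\|A_e\|\le1$, the vector $y$ has squared mass at least $\zeta^2/3$ on eigenvalues at least $\theta-\zeta$. If the claim failed, one such eigenvector would carry mass at least $\zeta^2/(3r)$. The grid point $t$ nearest to its eigenvalue would have $Z_H\le r$. Then $y^\top\rho_{e,t}\,y\ge\zeta^2/(6r^2)=\omega$, which is case (b).

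Choose $r$ such eigenvalues, with nearest grid points $t_1,\dots,t_r$. Put $\rho_e=\frac1r\sum_j\rho_{e,t_j}$. Each $\rho_{e,t_j}$ has mass at most $\zeta$ outside distance $\zeta$ from $t_j\ge\theta-4\zeta$. Hence $\mathrm{tr}(A_e\rho_e)\ge\theta-7\zeta$. A grid point used $i$ times has $Z_H\ge i/2$, so
$$\|\rho_e\|\le\frac2r\sup_\lambda\sum_{t\in\mathcal T}e^{-H(\lambda-t)^2/4}\le\frac{10}r .$$

Write $\Phi(\rho)=(\mathrm{tr}\,Q_i\rho)_i$. For every unit $e'$, the nearest $e\in\mathcal E$ satisfies
$$\big\langle e',\,\Phi(\rho_e)-\Phi(y)/|y|^2\big\rangle\ge-9\zeta .$$
By separation, $\Phi(y)/|y|^2$ lies within $9\zeta$ of the convex hull of the $\Phi(\rho_e)$. Carathéodory's theorem then gives a convex combination $\rho=\sum_j\pi_j\rho_j$ of at most $(q+1)r$ filter covariances with
$$\big|\,|y|^2\Phi(\rho)-\Phi(y)\big|\le9\zeta,\qquad\|\rho\|\le10/r.\tag{11}$$

**The last moves.** Suppose that the next moves draw exactly these filters. Put $u=|y|\sum_j\sqrt{\pi_j}\,w_j^\circ$, which has law $\mathcal N(0,|y|^2\rho)$. The variance formula for Gaussian quadratic forms gives
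$$\mathbb E\big|\Phi(z+u)-\Phi(z)-|y|^2\Phi(\rho)\big|^2\le q(4|z|^2+2)\|\rho\|=O(\zeta^2).$$
By Markov's inequality and (9), the following all hold with probability at least $1/2$:

- the deviation above is $O(\zeta)$, and $|u|\le10$;
- $\sum_j|\mathrm{err}_j|\le\zeta$;
- every coefficient $c_j^\star=|y|\sqrt{\pi_j}\,|w_j^\circ+\mathrm{err}_j|$ is at most $10$.

If each drawn coefficient falls within $\zeta/((q+1)r)$ of $c_j^\star$, the final iterate is within $2\zeta$ of $z+u$. It is then good, by (10) and (11).

We have prescribed the draws of at most $J=\mathrm{poly}(q/\zeta)$ moves. Each prescription costs a factor of at most $|\mathcal E||\mathcal T|\,\mathrm{poly}(q/\zeta)\le(\log n)^{\mathrm{poly}(q/\zeta)}$ in probability. The lemma follows. ∎

### B.8 Proof of Theorem 3

Put $\lambda=p(1-p)$. The four matrices $I$, $\Sigma$, $\lambda S$ and $\lambda^2ff^\top$ have unbiased estimates from independent samples $(a_i,x_i)$:
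$$I,\qquad x_1x_1^\top,\qquad(a_1-a_2)x_1x_1^\top,\qquad(a_1-a_2)(a_3-a_4)x_1x_3^\top .$$
By Cauchy–Schwarz and the fourth moment bound, each estimate satisfies the inequality in (3).

Identify $\mathbb R^n$ with $\mathbb R^{d\times k}$. As quadratic forms, take the $q=4k^2$ entries of $z^\top Az$, divided by $\sqrt q$, where $A$ ranges over the four matrices. By the triangle inequality in $L^2$, the resulting oracle satisfies (3). One call uses four samples and $O(dk)$ words.

Let $V_\star$ solve (1). Apply Lemma 5 with $z_\star=V_\star/\sqrt k$ and $\zeta=(\varepsilon p_{\min}/k)^C$. In a successful run, $k\,z^\top Az$ is within $\mathrm{poly}(k)\zeta$ of $V_\star^\top AV_\star$ for all four matrices. Since one of them is $I$, the same holds for $V^\top AV$, where $V=z(z^\top z)^{-1/2}$. As $|V^\top f|^2=\|V^\top ff^\top V\|$, this $V$ is an $(\varepsilon/4)$-solution.

Make $R=(\log d)^{\mathrm{poly}(q/\zeta)}\log(2/\delta)$ independent runs, discarding rank-deficient outputs. Some run succeeds with probability at least $1-\delta/2$.

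After each run, estimate $\Delta(V)$ and $\mathrm{tr}(V^\top\Sigma V)$ from $\mathrm{poly}(k/(\varepsilon p_{\min}))\,R/\delta$ fresh samples. By Chebyshev's inequality and a union bound, all estimates are accurate to $\varepsilon/4$ with probability at least $1-\delta/2$.

Among the candidates with estimated unfairness at most $\tau+\varepsilon/2$, keep the one with the largest estimated variance. It is an $\varepsilon$-solution. Only the current and best candidates are stored, and the total number of samples is at most $dF/\delta^2$.

On a finite dataset, replace each average and each validation by exact passes. Then (3) requires only the normalization of Section 2. ∎
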